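\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\sC}{\mathsf C}
\newcommand{\sM}{\mathsf M}
\newcommand{\sT}{\mathsf T}
\newcommand{\tp}{\tilde p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{On the Spectral Gap of the Alternating Directions SGHMC Algorithm}
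\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a spectral gap for Metropolis-adjusted leapfrog Hamiltonian Monte Carlo with alternating directions, randomized steps, a possibly asymmetric auxiliary distribution and a stochastic gradient oracle. Suppose that the Hessian of the potential on $\Real^d$ lies between $\ell I$ and $\kappa\ell I$, and that the oracle has variance $\sigma^2$. For Gaussian or smooth well-conditioned product auxiliaries, one relaxation time costs $\tilde O(\kappa^{2/3}d^{1/3}+\sigma^2/\ell)$ oracle calls. The target needs no third derivative, and no part of the state space is discarded. The best earlier gap for this class of targets corresponds to $\tilde O(\kappa\sqrt d)$ exact gradients.

The analysis bounds the Dirichlet form separately on sets of different sizes. Its main ingredients are a modified energy for the leapfrog integrator on a random grid, and a hypocoercivity estimate along the numerical trajectory. We also treat non-product auxiliaries. For Gaussian momenta, exact gradients and a Frobenius-Lipschitz Hessian, we obtain a gap at a cost that grows as $d^{1/4}$.
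\end{abstract}

\maketitle

\section{Introduction}

Hamiltonian Monte Carlo (HMC) was devised for lattice field theory and is now a standard tool of computational statistics. To sample a \emph{target} $\pi\propto e^{-U}$ on $\Real^d$, it draws a momentum from an \emph{auxiliary} distribution $\gamma\propto e^{-V}$ and follows the motion with energy $H(q,p)=U(q)+V(p)$. The motion is computed by the leapfrog integrator, and a Metropolis test removes the resulting bias. Efficiency therefore depends on how long the trajectory must be, and on how many steps are needed for it to be accepted.

\textbf{General auxiliary distributions.} If $V$ is not even, the usual algorithm loses reversibility. The Alternating Directions algorithm (AD-HMC) of Ghosh, Lu and Nowicki \cite{GLN21} restores it by following each forward motion with a backward one.

\textbf{Stochastic gradients.} In stochastic gradient HMC (SGHMC) the integrator receives unbiased estimates of $\nabla U$. As in \cite{GLN24}, the Metropolis test uses one exact value of $U$ per transition.

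\textbf{Convergence analysis of HMC.} Our subject is the spectral gap. It gives one geometric rate for all square-integrable initial densities and all accuracies, and it bounds the asymptotic variance of every square-integrable observable. A warm-start mixing bound does neither, because it may ignore a small exceptional set. The two notions can differ by a power of $d$ \cite{LST,Qin}.

Theorem 3.1 of \cite{GLN24} asserts a rate proportional to $K\eta^3$ for $K$ leapfrog steps of small size $\eta$, when $U$ and $V$ are strongly convex with bounded second and third derivatives. With the constants given there and nonzero third derivatives, this amounts to at least order $d^{5/2}$ gradients per relaxation time. That statement needs a correction: with fixed $K$ and $\eta$ the gap can be zero (Proposition~\ref{pro:nogap}). We randomize the steps and prove a much smaller cost, without a third derivative of $U$.

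\textbf{Literature review.} Let $\kappa$ be the condition number of $U$ and $\ell_U$ its convexity constant. The notation $\tilde O$ hides logarithms. The bounds in this paragraph concern Gaussian momenta and exact gradients. One leapfrog step gives the Metropolis-adjusted Langevin algorithm, which mixes from a warm start in $\tilde O(\kappa\sqrt d)$ steps \cite{WSC}. Qin \cite{Qin} obtained a spectral gap at the same cost by randomizing the step size. This is the best gap for Metropolis-adjusted Langevin or Hamiltonian chains on this class that we know of. For longer trajectories the known improvements are local and require a Lipschitz Hessian. With Lipschitz constant $T_U$ in operator norm, Bou-Rabee \cite{BR} proved the warm-start cost $\tilde O(\sqrt{\kappa d}+T_U^{1/2}(d/\ell_U)^{3/4})$. With constant $T_F$ in Frobenius norm, Chen, Gatmiry and Jiang \cite{CG} reached the exponent $d^{1/4}$. Oberd\"orster \cite{Ob} then proved $\tilde O((\sqrt\kappa+T_F^{1/2}\ell_U^{-3/4})d^{1/4})$ for an adjusted kinetic Langevin chain, started warm or in a set of high probability.

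For stochastic gradients, Zhang, Cooper and De~Sa \cite{ZCD} compare the gap of an adjusted chain with that of its exact-gradient version. General even kinetic energies are studied in \cite{ST}. Square-root acceleration of the exact dynamics in $L^2$ is proved in \cite{CLW,LW,EL}. Producing one approximate sample by an arbitrary method is a different problem. There the cost $\tilde O(\kappa^{2/3}d^{1/3})$ is attained by path-space rejection \cite{CCRZ}, and $d^{o(1)}$ queries suffice for $\kappa\le2$ if computation is unrestricted \cite{OAI}. We claim no improvement for that problem.

\textbf{Summary of contributions.}

\textbf{Error estimates:} On a suitable random grid the leapfrog integrator has a modified energy whose mean change per step is of fourth order, although $U$ is only $C^2$ (Lemma~\ref{lem:corrector}). The fluctuations of the energy error are bounded by volume preservation (Lemma~\ref{lem:moments}).

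\textbf{Convergence:} Theorem~\ref{thm:main} lowers the cost of a spectral gap from $\kappa\sqrt d$ to $\kappa^{2/3}d^{1/3}$, and allows asymmetric auxiliaries and gradient noise with only two moments. For Frobenius-Lipschitz Hessians it gives a spectral gap at the cost that \cite{Ob} obtains for local mixing.

\textbf{Methods:} Assigning different step sizes to sets of different mass, and combining them in a Cheeger inequality, follows \cite{Qin}. The plan of showing that one long trajectory leaves a set with constant probability is that of \cite{BR}, where it is carried out with entropy. We use instead a test function of Dolbeault--Mouhot--Schmeiser type \cite{DMS}. Comparison of a leapfrog step with the stationary exact flow appears in \cite{WSC,CG}, and randomized Hamiltonian integrators appear in \cite{AG,BM}. Modified energies for smooth potentials are classical \cite{HLW}.

\textbf{Organization of the paper.} Section~\ref{sec:alg} contains the assumptions and the algorithm, Section~\ref{sec:conv} the convergence theorem, and Section~\ref{sec:ram} the estimates on the integrator. Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

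\section{Algorithms and Assumptions}\label{sec:alg}

\subsection*{Definitions, Notation and Assumptions}
Put $\mu=\pi\otimes\gamma$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_a$ for the $\ell^a$ norm, $\|\cdot\|_r$ for the norm of $L^r(\mu)$, and $\|\cdot\|=\|\cdot\|_2$. Functions of $q$ are also regarded as functions of $z=(q,p)$.

\begin{asm}\label{asm:1}
$U\in C^2$ and $V\in C^3$ satisfy $\ell_UI\preceq\nabla^2U\preceq L_UI$ and $\ell_VI\preceq\nabla^2V\preceq L_VI$, with $\ell_U,\ell_V>0$.
\end{asm}

\begin{asm}\label{asm:2}
For some $a\in[2,4]$ and $T_V\ge0$, we have $|\nabla^3V(p)[u,u]|\le T_V|u|_a^2$ for all $p,u\in\Real^d$.
\end{asm}

For $a=2$ this is the condition imposed on $V$ in \cite{GLN24}. A product auxiliary, $V(p)=\sum_iv_i(p_i)$ with $|v_i'''|\le T_V$, satisfies it with $a=4$. We assume no symmetry of $V$.

\begin{asm}\label{asm:3}
Each oracle call uses an independent seed $\omega$ and returns $\nabla U(q)+\xi(q,\omega)$. Here $\xi$ is jointly measurable, $\ex\,\xi(q,\omega)=0$ and $\ex|\xi(q,\omega)|^2\le\sigma^2$.
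\end{asm}

The bounds are expressed through
\[
\kappa=\frac{L_U}{\ell_U},\quad \kappa_V=\frac{L_V}{\ell_V},\quad
\theta=\frac{T_V}{L_V^{3/2}},\quad \rho=\sqrt d+\theta d^{2/a},\quad
\varsigma=\frac{\sigma}{\sqrt{\ell_U}} .
\]

\subsection*{Dirichlet Form and Spectral Gap}
For a $\pi$-reversible kernel $\cM$ let
\[
\cE(f)=\frac12\iint(f(q)-f(q'))^2\,\pi(dq)\cM(q,dq'),\qquad
\Gap(\cM)=\inf_f\frac{\cE(f)}{\Var_\pi f},
\]
where $f$ ranges over nonconstant elements of $L^2(\pi)$. The flow out of a set $S$ is $\cF(S)=\int_S\cM(q,S^c)\,\pi(dq)$.

\subsection*{Hamiltonian Monte Carlo Algorithms}

\textbf{Leapfrog step.} A step of size $\tau$ with seeds $\omega,\omega'$ maps $(q,p)$ to $(q',p')$, where
\begin{equation}\label{eq:leap}
\begin{gathered}
\tp=p-\tfrac\tau2\big(\nabla U(q)+\xi(q,\omega)\big),\qquad q'=q+\tau\nabla V(\tp),\\
p'=\tp-\tfrac\tau2\big(\nabla U(q')+\xi(q',\omega')\big).
\end{gathered}
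\end{equation}
For fixed seeds it is a composition of shears, hence a volume-preserving bijection. Its inverse is the step of size $-\tau$ with the seeds exchanged. The step with $\xi=0$ is denoted by $\Psi_\tau$.

\textbf{Grids and legs.} A \emph{grid} is a stationary renewal process on the time axis. The \emph{regular} grid has spacings $\eta$, and its first positive point is uniform on $[0,\eta]$. The \emph{jittered} grid has spacings distributed as $\eta\min\{1,\mathrm{Exp}(1)\}$, and its first positive point has density proportional to $e^{-u/\eta}$ on $[0,\eta]$.

A \emph{leg} with parameters $(K,\eta)$ is the following random map $F$. Draw a grid and an independent duration $t$ uniform on $[0,K\eta]$. The grid cuts $[0,t]$ into intervals. Perform one step \eqref{eq:leap} for each interval, in order, with fresh seeds. The expected number of steps is at most $K+1$.

\textbf{AD-HMC.} From $q$, draw independent legs $F,F'$ and momenta $p,p'\sim\gamma$. Set
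\[
(q^{(1)},p^{(1)})=F(q,p),\qquad (q^{(2)},p^{(2)})=F'^{-1}(q^{(1)},p').
\]
Let $\Delta_1,\Delta_2$ be the changes of $H$ in these two motions. Move to $q^{(2)}$ with probability $\min\{1,e^{-\Delta_1-\Delta_2}\}$, which is the acceptance rule of \cite[Algorithm 2]{GLN24}.

\textbf{Reversibility.} The map $(q,p,p',F,F')\mapsto(q^{(2)},p^{(2)},p^{(1)},F',F)$ is an involution. It preserves the product of Lebesgue measure and the law of the legs, so the transition is $\pi$-reversible.

The law of a grid is invariant under $u\mapsto t-u$. Hence $F'^{-1}$ is distributed as a leg with all step sizes negated. After the substitution $p\mapsto-p$, this is an ordinary leg for $V(-\,\cdot)$, which satisfies the same assumptions. Our estimates for forward motion therefore apply to backward motion too.

\textbf{Choice of scale.} Given $\Lambda\ge1$, put
\begin{equation}\label{eq:scales}
\begin{gathered}
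J=12+\lceil\log_2(\kappa\kappa_Vd)\rceil,\\
\eta_j=\frac{\Lambda2^{-j}}{K\sqrt{\ell_UL_V}}\quad(0\le j<J),\qquad
\eta_J=\frac1{10\sqrt{dL_UL_V}} .
\end{gathered}
\end{equation}
For $j<J$, let $\cM_j$ be the AD-HMC kernel with parameters $(K,\eta_j)$. Let $\cM_J$ be the AD-HMC kernel whose legs are single steps of size $\eta_J$ with the force set to zero. It is the Metropolis kernel with the symmetric proposal $q+\eta_J(\nabla V(p)-\nabla V(p'))$. The algorithm is
\[
\cM=\frac1{J+1}\sum_{j=0}^J\cM_j .
\]
A transition uses at most $4(K+1)$ oracle calls on average and one new value of $U$.

\subsection*{Preliminary Results}
In all proofs, and in Section~\ref{sec:ram}, we multiply $q$, $p$ and time by $\sqrt{L_U}$, $\sqrt{L_V}$ and $\sqrt{L_UL_V}$ respectively. Thus
\[
L_U=L_V=1,\qquad T_V=\theta,\qquad\kappa\sigma^2=\varsigma^2 .
\]
Constants $C$, and those implied by $\lesssim$, depend only on $\kappa_V$. Write $x=\nabla U(q)$, $y=\nabla V(p)$ and $h=H-\min H$, so that $|x|^2+|y|^2\le2h$. The exact flow $\Phi_tz=(Q_t,P_t)$ preserves $H$ and $\mu$. Its generator is $A=y\cdot\nabla_q-x\cdot\nabla_p$.

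We use the following standard consequences of strong convexity \cite{BGL}. For $\pi$,
\[
\Var_\pi g\le\kappa\|\nabla g\|^2,\qquad \Ent_\pi g^2\le2\kappa\|\nabla g\|^2 .
\]
The covariance of $\gamma$ is at most $\kappa_VI$, and a centered $1$-Lipschitz function of $p$ has $L^r$ norm $\lesssim\sqrt r$. For a smooth Lipschitz vector field $X$, integration by parts shows that $y\cdot X-\operatorname{div}X$ has $\gamma$-mean zero and
\begin{equation}\label{eq:ibp}
\ex_\gamma(y\cdot X-\operatorname{div}X)^2=\ex_\gamma\big[\tr((\nabla X)^2)+X\cdot\nabla^2V\,X\big].
\end{equation}
The same holds for $\pi$. In particular $\ex_\gamma y=0$ and $\ex_\gamma yy^{\top}\preceq I$.

\begin{lem}\label{lem:conc}
In this normalization let $r\ge2$, $R=\sqrt{d+r}$, $B=\sqrt{d^{2/a}+r}$ and $\Xi=x\cdot\nabla^2V(p)x$. Then
\begin{enumerate}
\item[(i)] $\|\sqrt h\|_r\lesssim R$, $\||x|_a\|_r\lesssim B$, and $\|u\cdot y\|_r\lesssim\sqrt r\,|u|$ for $u\in\Real^d$;
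\item[(ii)] $\|A^2U\|_r\lesssim r\sqrt d$;
\item[(iii)] $\|\Xi-\ex_\mu\Xi\|_r\lesssim r\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $z_*$ minimize $H$. Convexity gives $h((z+z_*)/2)\le h(z)/2$, so $\ex_\mu e^{h/2}\le4^d$. This proves the first bound. For the others we use Maurey's argument \cite{Mau}. Since $0\preceq\nabla^2U\preceq I$,
\[
U\big(\tfrac{q+q'}2\big)\le\tfrac12U(q)+\tfrac12U(q')-\tfrac18|\nabla U(q)-\nabla U(q')|^2 .
\]
By the Pr\'ekopa--Leindler inequality, $\pi(S)\pi(S')\le e^{-t^2/4}$ whenever $\nabla U(S)$ and $\nabla U(S')$ are at distance $t$. So every centered $1$-Lipschitz function of $x$ has $L^r$ norm $\lesssim\sqrt r$, and likewise for $y$. Apply this to $u\cdot y$, to the coordinates of $x$ (which gives $\ex|x|_a^a\lesssim d$), and to $|x|_a$.

(ii) With $\sC=\nabla^2U(q)$ and $\sM=\nabla^2V(p)$ we have $A^2U=y\cdot\sC y-x\cdot\sM x$. Fix $p$ and $|\lambda|\le1/2$. The map $q\mapsto q+\lambda\sM x$ is a diffeomorphism. The eigenvalues of $\sM\sC$ lie in $[0,1]$, so its log-Jacobian is at least $\lambda\tr(\sM\sC)-\lambda^2d$. Changing variables in $\int e^{-U}$ gives
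\[
\ex_\pi\exp\big\{-\lambda(x\cdot\sM x-\tr(\sM\sC))-\lambda^2(d+|x|^2/2)\big\}\le1 .
\]
Taking $\lambda=\pm1/(2\sqrt d)$ and using (i), we get $\|x\cdot\sM x-\tr(\sM\sC)\|_r\lesssim r\sqrt d$. Exchange the roles of $q$ and $p$, and subtract.

(iii) Replace $x$, and then $p$, by independent copies. The function $\sqrt\Xi\le|x|$ is $1$-Lipschitz in $x$, and $\Xi$ is $\theta|x|_a^2$-Lipschitz in $p$. Hence $\|\Xi-\ex\Xi\|_r\lesssim\sqrt r(R+\theta B^2)$. For $r\le d$ this is $\lesssim r\rho$, because $\sqrt r\le d^{2/a}$. For $r>d$ use $\|\Xi\|_r\lesssim R^2\lesssim r$.
\end{proof}

\section{Geometric Convergence of the Alternating Directions SGHMC}\label{sec:conv}

Each kernel $\cM_j$ is responsible for sets in one range of masses. Put $v_0=1/2$, $v_j=e^{-4^j/2}$ for $1\le j\le J$, and $v_{J+1}=0$. Let $\cE_j$ and $\cF_j$ be the Dirichlet form and the flow of $\cM_j$. The first lemma is a version of Cheeger's inequality \cite{LS}; compare the aggregation lemma of \cite{Qin}.

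\begin{lem}\label{lem:cheeger}
Suppose that, for each $0\le j\le J$, we have $\cF_j(S)\ge c\,\pi(S)$ whenever $v_{j+1}\le\pi(S)\le v_j$. Then $\Gap(\cM)\ge c^2/(10(J+1))$.
\end{lem}

\begin{proof}
Let $f\ge0$ be bounded, with $\pi(f>0)\le1/2$. Put $a_j=\inf\{u\ge0:\pi(f>u)\le v_j\}$ and $f_j=\min\{(f-a_j)_+,a_{j+1}-a_j\}$. Then $f=\sum_{j=0}^Jf_j$ almost everywhere. For $0\le u<a_{j+1}-a_j$ the set $\{f_j>u\}$ has mass in $[v_{j+1},v_j]$. Integration over these sets and Cauchy--Schwarz give
\[
c\|f_j\|^2\le\frac12\iint|f_j^2(q)-f_j^2(q')|\,\pi(dq)\cM_j(q,dq')\le\sqrt{2\cE_j(f_j)}\,\|f_j\| .
\]
So $\cE_j(f)\ge\cE_j(f_j)\ge c^2\|f_j\|^2/2$.

For $i<j$, the function $f_i$ equals $a_{i+1}-a_i$ on $\{f_j>0\}$, and $\|f_i\|^2\ge(a_{i+1}-a_i)^2v_{i+1}$. Therefore
\[
\langle f_i,f_j\rangle\le(v_j/v_{i+1})^{1/2}\|f_i\|\|f_j\|\le2^{-(j-i-1)}\|f_i\|\|f_j\| .
\]
It follows that $\|f\|^2\le5\sum_j\|f_j\|^2\le10(J+1)c^{-2}\cE(f)$. Apply this to the positive and negative parts of a bounded function with median zero, and use $\cE(f_+)+\cE(f_-)\le\cE(f)$. Bounded functions are dense in $L^2(\pi)$.
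\end{proof}

We consider two settings, both under Assumptions~\ref{asm:1}--\ref{asm:3}.

\smallskip\noindent\textbf{Case (a).} The grid is jittered, and nothing more is assumed. Put
\[
N=(\kappa^2\rho\sqrt d)^{1/3}+\sqrt{\kappa\rho(1+\varsigma)}+\varsigma^2 .
\]
\noindent\textbf{Case (b).} The grid is regular, $V=|p|^2/2$ and $\sigma=0$. Moreover $U\in C^3$, and $|\nabla^3U(q)[u]|\le T_F|u|$ in Frobenius norm. Put $\theta=0$, $\theta_F=T_F/L_U^{3/2}$ and
\[
N=\big(\kappa^{1/2}+\theta_F^{1/2}\kappa^{3/4}\big)d^{1/4}.
\]

\begin{lem}\label{lem:key}
There are constants $\Lambda$ and $C_0$, depending only on $\kappa_V$, with the following property. In either case, if $K\ge3$ and $K\ge C_0N\log K$, then the hypothesis of Lemma~\ref{lem:cheeger} holds with $c=1/(65\kappa_V)$.
\end{lem}

The proof is in Appendix~\ref{app:key}. The main result follows.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:1}--\ref{asm:3} hold. Take $N$ as in case \textup{(a)} or \textup{(b)}, and $\Lambda,C_0$ as in Lemma~\ref{lem:key}. For every integer $K\ge3$ with $K\ge C_0N\log K$,
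\[
\Gap(\cM)\ \ge\ \lambda_*:=\frac1{5\cdot10^4\,\kappa_V^2\,\big(14+\log_2(\kappa\kappa_Vd)\big)} .
\]
Consequently, for every initial law $\hat\pi$ with density in $L^2(\pi)$, the law $\hat\pi^n$ after $n$ steps of $(I+\cM)/2$ satisfies
\[
d_{TV}(\hat\pi^n,\pi)\le\frac12\Big(1-\frac{\lambda_*}2\Big)^n\Big\|\frac{d\hat\pi}{d\pi}-1\Big\| .
\]
\end{thm}

\begin{proof}
Lemmas~\ref{lem:cheeger} and~\ref{lem:key} give the gap. On functions of mean zero, the self-adjoint operator $(I+\cM)/2$ then has spectrum in $[0,1-\lambda_*/2]$.
\end{proof}

Call the expected number of oracle calls per transition, divided by the gap, the \emph{relaxation cost}.

\begin{cor}\label{cor:cost}
With the least admissible $K$, the relaxation cost is at most $CN\log(2N)\log(2\kappa d)$. For bounded $\kappa_V$ and $\theta$, it is
\begin{enumerate}
\item[(i)] $\tilde O(\kappa^{2/3}d^{1/3}+\sigma^2/\ell_U)$ if $a=4$, in particular for Gaussian and product auxiliaries;
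\item[(ii)] $\tilde O(\kappa^{2/3}d^{1/2}+\sqrt{\kappa d\varsigma}+\sigma^2/\ell_U)$ if $a=2$, that is, for all auxiliaries allowed in \cite{GLN24};
\item[(iii)] $\tilde O((\sqrt\kappa+T_F^{1/2}\ell_U^{-3/4})d^{1/4})$ in case \textup{(b)}.
\end{enumerate}
\end{cor}

\begin{proof}
In (i) we have $\rho=(1+\theta)\sqrt d$, and $(\kappa\sqrt d\,\varsigma)^{1/2}\le(\kappa\sqrt d)^{2/3}+\varsigma^2$ by Young's inequality. In (ii) we have $\rho\le(1+\theta)d$. Part (iii) restates $N$.
\end{proof}

\begin{rem}
The proof uses the variance bound only where $U-\min U\le C(d+4^J\log K)$. So $\sigma^2$ may be taken to be the supremum of the variance over this set. For an unbiased oracle with uniformly Lipschitz samples, as in \cite{GLN24}, and finite variance at one point, this supremum grows at most logarithmically in $K$. The theorem then applies for all large $K$.
\end{rem}

Some change to the fixed-step algorithm is unavoidable, even with exact gradients.

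\begin{pro}\label{pro:nogap}
Let $d=1$, $U=q^2/2$ and $\sigma=0$. There is a smooth even $V$, with $1/2\le V''\le3/2$ and $V'''$ bounded, for which the following holds. For every $K\ge1$ and all sufficiently small $\eta>0$, both Metropolis-adjusted HMC and AD-HMC with exactly $K$ steps of size $\eta$ per motion have spectral gap zero.
\end{pro}

The proof is in Appendix~\ref{app:nogap}.

\section{Ramifications}\label{sec:ram}

This section collects the estimates on the integrator that underlie Lemma~\ref{lem:key}. Fix $j<J$ and write
\[
s=4^j,\qquad r=s\log K,\qquad\eta=\eta_j,\qquad T=K\eta=\Lambda\sqrt{\kappa/s}.
\]
With $R$ and $B$ as in Lemma~\ref{lem:conc}, put
\[
R'=R+\theta B^2,\qquad\eps=\eta^4RR',\qquad M=\eta^2r(\rho\sqrt d)^{1/2}.
\]
The quantity $\eta^2r=\Lambda^2\kappa K^{-2}\log K$ does not depend on $j$, and $T\le\Lambda\sqrt\kappa$. Hence, for any $\beta\in(0,1/8]$, taking $C_0$ large in terms of $\Lambda$ and $\beta$ ensures at every scale that
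\begin{align}
&K\ge\max\{1/\beta,\,d^{1/4}\},\qquad\eta^2r\rho\le\beta,\label{eq:c0}\\
&KM^2+K\eta^2r\sigma^2+K\eta^3r\rho\sigma\le\beta&&\text{in case (a)},\label{eq:ca}\\
&K\eta^3r^{3/2}\sqrt d\,\theta_F\le\beta&&\text{in case (b)}.\label{eq:cb}
\end{align}
We assume these from now on. Implied constants do not depend on $\Lambda$ or $\beta$. Since $R'\le2r\rho$ and $R\le B^2$, we have
\begin{equation}\label{eq:small}
\eta\le\sqrt\beta\le\tfrac12,\quad\eta^2R'\le2\beta,\quad\eta R\le B,\quad\eps\le1,\quad\eps\lesssim M^2,\quad M\le\beta .
\end{equation}
Define a weight, and a norm on displacements $\zeta=(\zeta_q,\zeta_p)$, by
\[
w(z)=1+\frac{\sqrt{h(z)}}R+\frac{|x|_a}B,\qquad|\zeta|_*=\eta R|\zeta_q|+\eta^2R'|\zeta_p| .
\]
In pointwise estimates at $z$, the notation $X=O(Y)$ means $|X|\le Cw(z)^CY$.

\textbf{Leapfrog versus exact motion.} Let $e_\tau=H\circ\Psi_\tau-H$. Up to fourth order, this error is a derivative along the exact flow.

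\begin{lem}\label{lem:local}
For $0\le\tau\le\eta$ the following hold.
\begin{enumerate}
\item[(i)] The $q$ and $p$ components of $\Psi_{\pm\tau}z-\Phi_{\pm\tau}z$ are $O(\eta^3R')$ and $O(\eta^2R)$. In particular this displacement has $|\cdot|_*$ norm $O(\eps)$.
\item[(ii)] $\nabla e_\tau\cdot\zeta=O(|\zeta|_*)$, $\partial_\tau e_\tau=O(\eta R^2)$ and $e_\tau=O(\eta^2R^2)$.
\item[(iii)] There is a $C^1$ function $W_\tau$ with $e_\tau=AW_\tau+O(\eps)$, $\nabla W_\tau\cdot\zeta=O(\eta|\zeta|_*)$ and
\[
W_\tau=-\frac{\tau^3}{24}\Xi-\frac12\int_0^\tau t(\tau-t)\,(A^2U)\circ\Phi_t\,dt+O(\eps).
\]
\end{enumerate}
\end{lem}

\textbf{A modified energy.} Let $\ex_\tau$ denote the average over one spacing $\tau$ of the grid.

\begin{lem}\label{lem:corrector}
For the jittered grid put $\bar W=\ex_\tau W_\tau$, $G=A\bar W-\bar W/\eta$ and $\chi=\sum_{n\ge0}e^{-n}G\circ\Phi_{n\eta}$. Then
\begin{gather}
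\chi(z+\zeta)-\chi(z)=O(\eps+|\zeta|_*)\quad\text{if }|\zeta|=O(1),\label{eq:chilip}\\
\ex_\tau(H+\chi)(\Psi_\tau z)-(H+\chi)(z)=O(\eps).\label{eq:drift}
\end{gather}
\end{lem}

\textbf{Fluctuations of the energy error.}

\begin{lem}\label{lem:moments}
For every $n\ge1$, $\big\|\one_{\{w\le n\}}\sup_{0\le\tau\le\eta}|e_\tau|\big\|_r\lesssim n^CM$.
\end{lem}

\begin{lem}\label{lem:typical}
In both cases there are a function $\chi$ and a set $\cK$ with $\mu(\cK^c)\lesssim e^{-5r}$ such that the following holds on $\cK$, with $X_\tau=(H+\chi)\circ\Psi_\tau-(H+\chi)$:
\begin{gather*}
w\lesssim1,\qquad\sup_{0\le\tau\le\eta}|e_\tau|+|\chi|\lesssim\beta,\qquad\ex_\omega(y\cdot\xi(q,\omega))^2\lesssim r\sigma^2,\\
|\ex_\tau X_\tau|+\ex_\tau X_\tau^2\lesssim\beta/K .
\end{gather*}
In case \textup{(a)}, $\chi$ is the function of Lemma~\ref{lem:corrector} minus a constant.
\end{lem}

These four lemmas are proved in Appendix~\ref{app:error}.

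\textbf{Lower bound on the acceptance probability.} Let $t_0=0$, let $t_1<t_2<\cdots$ be the positive grid points, and put $\tau_k=t_{k+1}-t_k\le\eta$. Let $z_k=(q_k,p_k)$ be the iterates of \eqref{eq:leap} along the whole grid. Step $k$ uses the noises $\xi_k=\xi(q_k,\omega_k)$ and $\xi_k'=\xi(q_{k+1},\omega_k')$. Interpolate by
\[
Z_{t_k+u}=\Psi_u(q_k,\,p_k-u\xi_k/2),\qquad0\le u<\tau_k .
\]
Let $z_{k+1}^-=(q_{k+1},p_{k+1}^-)$ be the limit as $u\uparrow\tau_k$, so that $p_{k+1}=p_{k+1}^--\tau_k\xi_k'/2$. A leg of duration $t$ ends at $Z_t$, except for the last noise term in its momentum. Call a point of the trajectory \emph{good} if it lies in $\cK$ and its energy is within $1$ of $H(z_0)$.

\begin{pro}\label{pro:accept}
Let $0<\delta<1/10$, and let $\beta$ be small enough in terms of $\delta$ and $\kappa_V$. Suppose that $z_0$ has $\mu$-density at most $4e^{2s}$. Then, with probability at least $1-\delta$, all of the following hold:
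\begin{enumerate}
\item[(i)] $t_{4K}>T$;
\item[(ii)] for all $k<4K$, the points $z_k$ and $z_{k+1}^-$ are good, and $\eta|\xi_k|\le\delta$;
\item[(iii)] $|H(Z_t)-H(z_0)|\le\delta$ for all $t\le T$.
\end{enumerate}
Moreover, a leg $F$ satisfies $|H(Fz_0)-H(z_0)|\le\delta$ with probability at least $1-\delta$.
\end{pro}

The proof is in Appendix~\ref{app:accept}.

\section{Conclusions}\label{sec:concl}

With randomized steps, the Alternating Directions SGHMC algorithm has a spectral gap whose cost is sublinear in the condition number. For Gaussian and product auxiliaries the cost grows as $d^{1/3}$, and gradient noise adds a term $\sigma^2/\ell_U$. We have not proved matching lower bounds, and we do not know whether $d^{1/3}$ can be reached when Assumption~\ref{asm:2} holds only with $a=2$. As with any spectral gap, the resulting mixing time also carries the logarithm of the norm of the initial density.

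\appendix

\section{The Algorithm}

One transition of $\cM$ from $q$, with the parameters \eqref{eq:scales}, is as follows.
\begin{enumerate}
\item Draw $j$ uniformly from $\{0,\dots,J\}$, and draw $p,p'\sim\gamma$, all independently.
\item If $j=J$, put $q^{(2)}=q+\eta_J(\nabla V(p)-\nabla V(p'))$, $p^{(1)}=p$ and $p^{(2)}=p'$, and go to step (5).
\item (Forward motion.) Run a leg with parameters $(K,\eta_j)$ from $(q,p)$, ending at $(q^{(1)},p^{(1)})$.
\item (Backward motion.) Run an independent leg with negated step sizes from $(q^{(1)},p')$, ending at $(q^{(2)},p^{(2)})$.
\item Put $\Delta=U(q^{(2)})+V(p^{(1)})+V(p^{(2)})-U(q)-V(p)-V(p')$. Return $q^{(2)}$ with probability $\min\{1,e^{-\Delta}\}$, and $q$ otherwise.
\end{enumerate}

\section{Error Estimates for the Leapfrog Integrator}\label{app:error}

Assumption~\ref{asm:2} gives
\begin{equation}\label{eq:taylor}
|\nabla V(p+u)-\nabla V(p)-\nabla^2V(p)u|\le\theta|u|_a^2/2 .
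\end{equation}
Both $\sqrt h$ and $q\mapsto|\nabla U(q)|_a$ are $1$-Lipschitz. Since $\eta R\le B$, it follows that
\begin{equation}\label{eq:weight}
w(z+\zeta)\le w(z)+\frac{|\zeta|}R+\frac{|\zeta_q|}B,\qquad w(\Phi_tz)\lesssim(1+|t|/\eta)\,w(z).
\end{equation}
In particular $w=O(1)$ at all points met within one step from $z$. Below, $x_t=\nabla U(Q_t)$ and $y_t=\nabla V(P_t)$. Primes refer to $\Psi_\tau z=(q',p')$, and $\tp=p-\tau x/2$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(i) For $0\le t\le\tau$, both $x_t$ and $x'$ equal $x+O(\eta R)$. Hence $P_t=p-tx+O(\eta^2R)$ and $p'-P_\tau=O(\eta^2R)$. Also
\[
q'-Q_\tau=\int_0^\tau\big[\nabla V(\tp)-\nabla V(\tp+(\tau/2-t)x)\big]dt+O(\eta^3R).
\]
Apply \eqref{eq:taylor} at $\tp$. The linear term integrates to zero, and the rest is $O(\eta^3\theta B^2)$. Negative steps are treated in the same way.

(ii) Use $(q,\tp)$ as coordinates, and put $\sM=\nabla^2V(\tp)$, $\sC=\nabla^2U(q)$ and $\sC'=\nabla^2U(q')$. Then
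\begin{align*}
\partial_qe_\tau&=x'-x-\tfrac\tau2(\sC'y'+\sC y)=O(\eta R),\\
\partial_{\tp}e_\tau&=\tau\sM x'+y'-y-\tfrac{\tau^2}2\sM\sC'y' .
\end{align*}
By \eqref{eq:taylor}, $y'-y=-\frac\tau2\sM(x+x')+O(\eta^2\theta B^2)$. So $\partial_{\tp}e_\tau=O(\eta^2R')$. Since $d\tp=dp-\frac\tau2\sC\,dq$ and $\eta^2R'\le1$, the gradient bound follows. Differentiating the step in $\tau$ at fixed $z$ gives $\partial_\tau\Psi_\tau z=(y',-x')+O(\eta R)$. Hence $\partial_\tau e_\tau=O(\eta R^2)$. As $e_0=0$, also $e_\tau=O(\eta^2R^2)$.

(iii) Let $W_\tau$ be the discrete action minus the exact action:
\[
W_\tau=\tp\cdot(Q_\tau-q)-\tau V(\tp)-\tfrac\tau2\big(U(q)+U(Q_\tau)\big)-\int_0^\tau\big(P_t\cdot y_t-H(z)\big)dt .
\]
The differential of the last integral with respect to $z$ is $P_\tau\cdot dQ_\tau-p\cdot dq$. Therefore
\begin{equation}\label{eq:dW}
dW_\tau=(Q_\tau-q')\cdot d\tp+\big(\tp-\tfrac\tau2x_\tau-P_\tau\big)\cdot dQ_\tau .
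\end{equation}
The two coefficients are $O(\eta^3R')$ and $O(\eta^2R)$. Moreover $|d\tp|\le|dp|+\eta|dq|$ and $|dQ_\tau|\lesssim|dq|+\eta|dp|$. This gives the bound on $\nabla W_\tau$.

Next, $AQ_\tau=y_\tau$ and $A\tp=-x_\tau+O(\eta R)$. Also $\tp-\frac\tau2x_\tau=p'+O(\eta^4R')$. So \eqref{eq:dW} yields
\[
AW_\tau=x_\tau\cdot(q'-Q_\tau)+y_\tau\cdot(p'-P_\tau)+O(\eps).
\]
The two terms on the right are the linear part of $e_\tau=H(\Psi_\tau z)-H(\Phi_\tau z)$. The quadratic remainder is $O(\eta^6R'^2+\eta^4R^2)=O(\eps)$.

Finally, put $D_t=V(\tp)-V(P_t)-y_t\cdot(\tp-P_t)$. Rearranging the definition gives
\[
W_\tau=\int_0^\tau U(Q_t)\,dt-\tfrac\tau2\big(U(q)+U(Q_\tau)\big)-\int_0^\tau D_t\,dt .
\]
The first two terms are the trapezoid error $-\frac12\int_0^\tau t(\tau-t)(A^2U)\circ\Phi_t\,dt$. We have $\tp-P_t=(t-\tau/2)x+O(\eta^2R)$, and $\Xi$ is $\theta|x|_a^2$-Lipschitz in $p$. Taylor's formula therefore gives $D_t=\frac12(t-\tau/2)^2\Xi+O(\eta^3RR')$. Integrate over $t$.
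\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corrector}]
The series converges because $G$ is bounded on each energy surface. The linearized flow satisfies
\[
|\zeta_q(t)|\le e^t(|\zeta_q|+t|\zeta_p|),\qquad|\zeta_p(t)|\le e^t(|\zeta_p|+t|\zeta_q|).
\]
Since $\eta\le1/2$ and $\eta^2R'\le R\le R'$, the curve $\lambda\mapsto\Phi_{n\eta}(z+\lambda\zeta)$, $0\le\lambda\le1$, has $|\cdot|_*$ length $\lesssim(1+n)e^{n/2}|\zeta|_*$. On this curve $w=O(1+n)$, by \eqref{eq:weight}. Write $G=\ex_\tau e_\tau-\bar W/\eta+O(\eps)$ and use the gradient bounds of Lemma~\ref{lem:local}. The values of $G$ at the two ends of the curve differ by $O((1+n)^Ce^{n/2}(\eps+|\zeta|_*))$. Summing against $e^{-n}$ proves \eqref{eq:chilip}.

A spacing has density $\eta^{-1}e^{-t/\eta}$ on $(0,\eta)$ and an atom of mass $e^{-1}$ at $\eta$. Moreover $e^{-t/\eta}G\circ\Phi_t=\frac d{dt}(e^{-t/\eta}\bar W\circ\Phi_t)$. Thus
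\[
\ex_\tau G\circ\Phi_\tau=-\bar W/\eta+e^{-1}(A\bar W)\circ\Phi_\eta,
\]
that is, $G-\ex_\tau G\circ\Phi_\tau=A\bar W-e^{-1}(A\bar W)\circ\Phi_\eta$. The series telescopes to
\[
\chi-\ex_\tau\chi\circ\Phi_\tau=A\bar W=\ex_\tau e_\tau+O(\eps).
\]
By \eqref{eq:chilip} and Lemma~\ref{lem:local}(i), $\chi\circ\Psi_\tau=\chi\circ\Phi_\tau+O(\eps)$. This proves \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Fix $\tau$. The map $\Gamma=\Phi_{-\tau}\circ\Psi_\tau$ preserves volume, and $H\circ\Gamma-H=e_\tau$. We show that where $|e_\tau|$ is large, iterating $\Gamma$ or $\Gamma^{-1}$ lowers the energy by a large amount. This can happen only on a set of small measure.

By Lemma~\ref{lem:local}(i),(ii) and the bounds on the linearized flow, there is $b$ with $1\le b\lesssim n^C$ and the following property. On $\{w\le n+1\}$, each of $\Gamma^{\pm1}$ moves $q$ by at most $b\eta^3R'$ and changes $e_\tau$ by at most $b\eps$. Let $m=\lceil\sqrt{r/\eps}/b\rceil$. Then
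\[
(m-1)b\eta^3R'\le\sqrt{r\eta^2R'/R}\le B .
\]
Let $\lambda\ge2mb\eps$, and suppose that $w(z)\le n$ and $e_\tau(z)\le-\lambda$. By induction on $i<m$, the point $\Gamma^iz$ has energy at most $H(z)$ and position within $B$ of $q$. It thus lies in $\{w\le n+1\}$, and $e_\tau(\Gamma^{i+1}z)\le-\lambda+(i+1)b\eps\le-\lambda/2$. Consequently $H(\Gamma^mz)\le H(z)-m\lambda/2$. Since $\Gamma^m$ preserves volume, the set of such $z$ has $\mu$-measure at most $e^{-m\lambda/2}$.

If $e_\tau(z)\ge\lambda$, argue with $\Gamma^{-1}$, using $H(\Gamma^{-i-1}z)=H(\Gamma^{-i}z)-e_\tau(\Gamma^{-i-1}z)$. Integrating the two tail bounds gives
\[
\|\one_{\{w\le n\}}e_\tau\|_r\lesssim mb\eps+r/m\lesssim b\sqrt{r\eps}.
\]
If $r\le d$, then $r\eps\lesssim M^2$. If $r>d$, use instead $e_\tau=O(\eta^2R^2)=O(M)$.

For the supremum, take the maximum over $\tau=i\eta/K^2$, $1\le i\le K^2$. This multiplies the $L^r$ bound by at most $K^{2/r}\le e^2$. Between these values of $\tau$, the error changes by $O(\eta^2R^2/K^2)=O(M)$, because $K^2\ge\sqrt d$.
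\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
A function exceeds $e^5$ times its $L^r$ norm on a set of measure at most $e^{-5r}$. By Lemma~\ref{lem:conc}(i), we may therefore restrict to $\{w\le n_0\}$ for a constant $n_0$, and then it suffices to prove $L^r$ bounds on this set. Lemma~\ref{lem:moments} handles $\sup_\tau|e_\tau|$. Lemma~\ref{lem:conc}(i) and Minkowski's inequality, applied at fixed $q$, handle $\ex_\omega(y\cdot\xi)^2$. It remains to treat $\chi$ and $X_\tau$.

\emph{Case (a).} Lemmas~\ref{lem:local}(iii) and~\ref{lem:moments} give $\|\one_{\{w\le n\}}A\bar W\|_r\lesssim n^CM$. The expansion of $W_\tau$ and Lemma~\ref{lem:conc} then give a constant $c_1$ with
\[
\|\one_{\{w\le n\}}(G-c_1)\|_r\lesssim n^C(M+\eta^2r\rho+\eps/\eta)\lesssim n^C\beta .
\]
Here we used $\eps/\eta\lesssim\eta^3r^{3/2}\rho\sqrt d=KM^2/(T\sqrt r)$ and $T\sqrt r\ge1$. Sum the series for $\chi$, using \eqref{eq:weight} and the invariance of $\mu$. After subtracting a constant from $\chi$, we get $\|\one_{\{w\le n_0\}}\chi\|_r\lesssim\beta$.

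In the same way, the identity
\[
G\circ\Phi_\tau-G=(A\bar W)\circ\Phi_\tau-A\bar W-\eta^{-1}\int_0^\tau(A\bar W)\circ\Phi_t\,dt
\]
gives $\|\one_{\{w\le n_0\}}(\chi\circ\Phi_\tau-\chi)\|_r\lesssim M$. Now $X_\tau=e_\tau+\chi\circ\Phi_\tau-\chi+O(\eps)$. By Minkowski's inequality, $\|\one_{\{w\le n_0\}}(\ex_\tau X_\tau^2)^{1/2}\|_r\lesssim M$. Also $\ex_\tau X_\tau=O(\eps)$ by \eqref{eq:drift}. Since $\eps\lesssim M^2\le\beta/K$, this case is complete.

\emph{Case (b).} Take $\chi=-\eta^2(|x|^2-\ex_\pi|x|^2)/8$. By Lemma~\ref{lem:conc}(iii), $\|\chi\|_r\lesssim\beta$. Here $\tau=\eta$, and direct expansion gives $X_\eta(z)=D(\tilde q,\tp)$, where $\tilde q=q+\eta\tp/2$ and
\[
D(q,p)=U(q+\tfrac\eta2p)-U(q-\tfrac\eta2p)-\tfrac\eta2\,p\cdot\big(\nabla U(q+\tfrac\eta2p)+\nabla U(q-\tfrac\eta2p)\big).
\]
We first bound $D$ under $\mu$. We use two facts about a standard Gaussian $p$. For $u\ge2$, $\|f-\ex f\|_u\lesssim\sqrt u\,\|\nabla f\|_u$ \cite{Pis}. For symmetric $d\times d$ matrices with $\sum_i\sT_i^2\preceq\theta_F^2I$, we have $\pr(\|\sum_ip_i\sT_i\|_{\rm op}\ge t)\le2de^{-t^2/(2\theta_F^2)}$ \cite{Tro}.

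The slices $\sT_i$ of $\sT=\nabla^3U(q)$ satisfy this hypothesis, and $\ex_\gamma|\sT[p,p]|^2\le3d\theta_F^2$. The gradient of $p\mapsto|\sT[p,p]|$ is at most $2\|\sT[p]\|_{\rm op}$. The two facts yield
\begin{equation}\label{eq:tensor}
\mu\big(|\nabla^3U(q)[p,p]|>C\theta_F(\sqrt d+u)\big)\le e^{-u},\qquad u\ge2 .
\end{equation}
Outside a set of measure $\lesssim e^{-u}$, we have $|p|^2\lesssim d+u$ and $|x\cdot p|\lesssim\sqrt{u(d+u)}$. There, for $|t|\le\eta$, the shear $(q,p)\mapsto(q+tp,p)$ raises $H$ by at most $u'=C(u+\eta^2d)\lesssim u+\sqrt d$. Apply \eqref{eq:tensor} with $u+u'$ in place of $u$, and change variables. We find that $|\nabla^3U(q+tp)[p,p]|\lesssim\theta_F(\sqrt d+u)$ outside a set of measure $\lesssim e^{-u}$. So its $L^r$ norm is $\lesssim\theta_F(\sqrt d+r)$.

Now $D$ is odd in $p$, and
\[
\nabla_pD=-\frac{\eta^2}4\int_{-\eta/2}^{\eta/2}\nabla^3U(q+tp)[p,p]\,dt .
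\]
The first Gaussian fact and \eqref{eq:cb} give $\|D\|_r\lesssim\theta_F\eta^3r^{3/2}\sqrt d\le\beta/K$.

The map $z\mapsto(\tilde q,\tp)$ preserves volume. To transfer the bound from $D$ to $X_\eta$, it therefore suffices to show that $\Delta=H(\tilde q,\tp)-H(z)$ satisfies $\|\one_{\{w\le n_0\}}\Delta\|_r\lesssim1$. With $b=\eta/2$ we have
\[
\Delta=U(\tilde q)-U(q)-b\,x\cdot p+\tfrac{b^2}2|x|^2,\qquad
\tilde q-Q_b=\int_0^b(b-t)(x_t-2x)\,dt .
\]
Expanding $U(\tilde q)$ at $Q_b$ gives
\[
\Delta=\int_0^b(b-t)\big[(A^2U)\circ\Phi_t+x_b\cdot x_t-2x_b\cdot x+|x|^2\big]dt+O(\eps).
\]
Each product $x_t\cdot x_{t'}$ equals $(|x_t|^2+|x_{t'}|^2)/2+O(\eta^2R^2)$, and the coefficients $1,-2,1$ sum to zero. By Lemma~\ref{lem:conc}(ii),(iii), the required norm is $\lesssim\eta^2r\sqrt d+\eps\lesssim1$.
\end{proof}

\section{Lower Bound on the Acceptance Probability}\label{app:accept}

For a fixed grid and fixed seeds, each point $Z$ among $z_k$, $z_k^-$, $Z_t$ is a volume-preserving bijective image of $z_0$. So, if $z_0$ has $\mu$-density at most $c$, then for every Borel set $E$ and every $u\ge0$,
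\begin{equation}\label{eq:density}
\pr\big(Z\in E,\ H(Z)\le H(z_0)+u\big)\le c\,e^u\mu(E).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:accept}]
By Chebyshev's inequality, $\pr(t_{4K}\le T)\lesssim1/K\le\beta$. By \eqref{eq:density}, except with probability $\lesssim Ke^{2s-5r}\le\beta$, each of the points $z_k,z_k^-$ with $k\le4K$ is good as soon as its energy is within $1$ of $H(z_0)$.

Let $I_k$ and $I_k'$ indicate that $z_k$ and $z_{k+1}^-$, respectively, are good. Reveal the randomness in the order $\tau_k,\omega_k,\omega_k'$, and consider the following sums over $k<4K$.
\begin{enumerate}
\item The sums of $I_k\tau_k\nabla V(p_k)\cdot\xi_k$ and of $I_k'\tau_k\nabla V(p_{k+1}^-)\cdot\xi_k'$. They are martingales with variance $\lesssim K\eta^2r\sigma^2\le\beta$.
\item The sum of $I_k(\eta^2|\xi_k|^2+\eta^3R'|\xi_k|)$, and its analogue with $I_k',\xi_k'$. Their means are $\lesssim\beta$, by \eqref{eq:ca}.
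\item The sum of $I_kX_{\tau_k}(z_k)$ over $k\ge1$. For these $k$, $\tau_k$ is a spacing independent of the past. By Lemma~\ref{lem:typical}, this sum is a martingale of variance $\lesssim\beta$ plus a drift of size $\lesssim\beta$.
\end{enumerate}
By the inequalities of Doob and Markov, all their partial sums are $\lesssim\beta^{1/4}$ in absolute value, except with probability $\lesssim\beta^{1/2}$. Work outside all these exceptional events.

We show by induction that all points $z_k,z_k^-$ with $k\le4K$ are good, with energy error $\lesssim\beta^{1/4}$. This holds for $z_0$. Suppose that it holds up to $z_k$. Then $\eta|\xi_k|\lesssim\beta^{1/8}$ by (2). For $0\le u<\tau_k$, Lemma~\ref{lem:local}(ii) gives
\begin{equation}\label{eq:within}
|H(Z_{t_k+u})-H(z_k)|\lesssim\tau_k|\nabla V(p_k)\cdot\xi_k|+\eta^2|\xi_k|^2+\eta^3R'|\xi_k|+|e_u(z_k)|\lesssim\beta^{1/4}.
\end{equation}
For small $\beta$ it follows that $z_{k+1}^-$ is good. By (1) and (2), $\eta|\xi_k'|\lesssim\beta^{1/8}$, and the last noise term changes $H$ by $\lesssim\beta^{1/4}$. So $z_{k+1}$ is good too.

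It remains to bound its energy error with a constant independent of $k$. For $1\le i\le k$,
\begin{align*}
&(H+\chi)(z_{i+1})-(H+\chi)(z_i)\\
&\qquad=X_{\tau_i}(z_i)-\tfrac{\tau_i}2\big(\nabla V(p_i)\cdot\xi_i+\nabla V(p_{i+1}^-)\cdot\xi_i'\big)+\mathrm{rem}_i .
\end{align*}
In case (b) the remainder vanishes. In case (a), $|z_{i+1}-\Psi_{\tau_i}z_i|_*\lesssim\eta^3R'(|\xi_i|+|\xi_i'|)$. So Lemma~\ref{lem:local}(ii) and \eqref{eq:chilip} give
\[
|\mathrm{rem}_i|\lesssim\eps+\eta^2(|\xi_i|^2+|\xi_i'|^2)+\eta^3R'(|\xi_i|+|\xi_i'|),
\]
where $K\eps\lesssim\beta$. Sum over $i$, use $|\chi|\lesssim\beta$ on $\cK$, and add the single step $i=0$. We get $|H(z_{k+1})-H(z_0)|\lesssim\beta^{1/4}$ uniformly in $k$. This completes the induction. Together with \eqref{eq:within}, it proves (i)--(iii), with $\delta/2$ in (iii), when $\beta$ is small.

Finally let $t$ be the random duration. By \eqref{eq:density}, the probability that (iii) holds and $Z_t\notin\cK$ is $\lesssim\beta$. The last seed of the leg is independent of $t$, the grid and $Z_t$. When $Z_t\in\cK$, the change of $H$ that it causes has conditional mean absolute value $\lesssim\eta\sqrt r\sigma+\eta^2\sigma^2\lesssim\sqrt\beta$. Markov's inequality gives the last assertion.
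\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\subsection*{The scales $j<J$}
Let $v=\pi(S)$, so that $e^{-2s}\le v\le\min\{1/2,e^{-s/2}\}$. We will choose $\delta$ and $\Lambda$ in terms of $\kappa_V$. After that we choose $\beta\le\delta^2$ as in Proposition~\ref{pro:accept}, and finally $C_0$. Implied constants do not depend on these choices.

Let $z_0\sim\mu$. Let $\cG$ be the event that $q_0\in S$ and that (i)--(iii) of Proposition~\ref{pro:accept} hold. Then $(1-\delta)v\le\pr(\cG)\le v$. For an independent $t$ uniform on $[0,T]$, let $\psi$ be the $\mu$-density of $\pr(\cG,\,Z_t\in\cdot\,)$. Put $f(q)=\int\psi(q,p)\gamma(dp)$. By \eqref{eq:density},
\begin{equation}\label{eq:psi}
0\le\psi,f\le e^\delta,\qquad\ex_\pi f\le v,\qquad\|\psi-f\|^2=\|\psi\|^2-\|f\|^2\le e^\delta v-\|f\|^2 .
\end{equation}
We show that $\|f\|^2$ is smaller than $v$ by a constant factor, and then that $\|f\|^2$ bounds the probability of returning to $S$.

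\textbf{Step 1: a test function.} Let $\cL=\Delta_q-x\cdot\nabla_q$ and $g\in C_c^\infty(\Real^d)$. By \eqref{eq:ibp} for $\pi$, and since $(\nabla^2U)^2\preceq\nabla^2U$,
\begin{equation}\label{eq:bochner}
\|\nabla^2g\|^2+\|\nabla^2U\,\nabla g\|^2\le\|\cL g\|^2 .
\end{equation}
Let $\bar p$ be the mean of $\gamma$, and put $\varphi=(p-\bar p)\cdot\nabla g(q)$. Then $\|\varphi\|\lesssim\|\nabla g\|$ and $\|\nabla_q\varphi\|\lesssim\|\cL g\|$. Moreover
\[
A\varphi=\cL g+\cR,\qquad\cR=y\cdot\nabla^2g\,(p-\bar p)-\Delta_qg .
\]
Apply \eqref{eq:ibp} at fixed $q$ with $X=\nabla^2g\,(p-\bar p)$. It gives
\begin{equation}\label{eq:R}
\int\cR\,d\gamma=0,\qquad\|\cR\|^2\le(1+\kappa_V)\|\cL g\|^2 .
\end{equation}

\textbf{Step 2: the test function along the numerical trajectory.} We claim that
\begin{equation}\label{eq:weak}
|\langle\psi,A\varphi\rangle|\lesssim\sqrt v\,\big(\delta\|\cL g\|+\|\nabla g\|/T\big).
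\end{equation}
Write $Z_t=(q(t),p(t))$ and $x(t)=\nabla U(q(t))$. For $t=t_k+u$ inside step $k$, put $\tp=p_k-\frac u2(x(t_k)+\xi_k)$. Then $q(t)=q_k+u\nabla V(\tp)$ and $p(t)=\tp-\frac u2x(t)$. Differentiation gives
\[
\dot q(t)=\nabla V(p(t))+E_t,\qquad
\dot p(t)=-x(t)+\tfrac12\big(x(t)-x(t_k)-u\dot x(t)\big)-\tfrac12\xi_k,
\]
where
\[
E_t=\big[\nabla V(\tp)-\nabla V(p(t))-\tfrac u2\nabla^2V(\tp)x(t)\big]+\tfrac u2\nabla^2V(\tp)\big(x(t)-x(t_k)-\xi_k\big).
\]
On $\cG$, \eqref{eq:taylor} gives $|E_t|\lesssim\eta^2R'+\eta|\xi_k|\lesssim\delta$. In particular $|\dot x(t)|\le|\dot q(t)|\lesssim R$. Inside the step we have
\[
\frac d{dt}\varphi(Z_t)=A\varphi(Z_t)-\tfrac12\xi_k\cdot\nabla g(q_k)+\mathrm{err}_t,
\]
with
\begin{align*}
\mathrm{err}_t={}&E_t\cdot\nabla_q\varphi(Z_t)-\tfrac12\xi_k\cdot\big(\nabla g(q(t))-\nabla g(q_k)\big)\\
&+\tfrac12\big(x(t)-x(t_k)-u\dot x(t)\big)\cdot\nabla g(q(t)).
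\end{align*}

Put $\|Y\|_\cG=(\ex\,\one_\cG|Y|^2)^{1/2}$. By \eqref{eq:density}, $\|Y(Z_t)\|_\cG\lesssim\|Y\|$ for every function $Y$ and every $t\le T$. Since $\ex_\gamma yy^\top\preceq I$ and $|E_t|\lesssim1$, every matrix-valued function $Y$ of $q$ satisfies $\|Y(q(t))\dot q(t)\|_\cG\lesssim\|Y\|$, with no factor of the dimension. With \eqref{eq:bochner}, this gives
\[
\|\dot x(t)\cdot\nabla g(q(t))\|_\cG\lesssim\|\cL g\|,\qquad\|\Omega_t\|_\cG\lesssim\eta\|\cL g\|,
\]
where $\Omega_t=\int_{(t-\eta)_+}^t|\nabla^2g(q(t'))\dot q(t')|\,dt'$.

The quantity $\Omega_t$ bounds the oscillation of $\nabla g(q(\cdot))$ on $[t_k,t]$. Hence the first two terms of $\mathrm{err}_t$ have norm $\lesssim\delta\|\cL g\|$. For the third, note that on $\cG$
\[
\big|(x(t)-x(t_k))\cdot\nabla g(q(t))\big|\le\int_{(t-\eta)_+}^t|\dot x(t')\cdot\nabla g(q(t'))|\,dt'+C\eta R\,\Omega_t .
\]
So the third term has norm $\lesssim(\eta+\eta^2R)\|\cL g\|$. Altogether $\|\mathrm{err}_t\|_\cG\lesssim\delta\|\cL g\|$.

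At time $t_{k+1}$ the function $\varphi(Z_t)$ jumps by $-\frac12\tau_k\xi_k'\cdot\nabla g(q_{k+1})$. Therefore, on $\cG$,
\[
\int_0^TA\varphi(Z_t)\,dt=\varphi(Z_T)-\varphi(z_0)+\tfrac12\Sigma-\int_0^T\mathrm{err}_t\,dt,
\]
where, with the indicators of Appendix~\ref{app:accept},
\[
\Sigma=\sum_{k<4K}\Big[I_k\min\{\tau_k,(T-t_k)_+\}\,\xi_k\cdot\nabla g(q_k)+I_k'\one_{\{t_{k+1}\le T\}}\tau_k\,\xi_k'\cdot\nabla g(q_{k+1})\Big].
\]
This is a sum of martingale differences. By \eqref{eq:density}, $\ex\Sigma^2\lesssim K\eta^2\sigma^2\|\nabla g\|^2\le\|\nabla g\|^2$. Multiply the identity by $\one_\cG/T$, take expectations, and apply Cauchy--Schwarz with $\pr(\cG)\le v$. This proves \eqref{eq:weak}.

\textbf{Step 3: choice of $g$.} Since $0\le f\le2$, convexity gives $\ex_\pi e^{sf/4}\le1+e^{s/2}v/2\le2$. Put $\tilde g=g-\ex_\pi g$. The variational formula for entropy yields
\[
\tfrac s4\,\ex_\pi f\tilde g^2\le\Ent_\pi\tilde g^2+\|\tilde g\|^2\log2\le3\kappa\|\nabla g\|^2 .
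\]
Hence $|\langle f,\tilde g\rangle|\le\sqrt{12\kappa v/s}\,\|\nabla g\|$.

The space $\cL C_c^\infty$ is dense among the mean-zero functions of $L^2(\pi)$. Indeed, a function orthogonal to it is locally in $H^1$ by elliptic regularity, and testing against its product with squared cutoffs shows that it is constant. Choose $g_n\in C_c^\infty$ with $\cL g_n\to f_0:=f-\ex_\pi f$. From $\|\nabla g_n\|^2=-\langle\cL g_n,\tilde g_n\rangle$ and the Poincar\'e inequality,
\[
\limsup_n\|\nabla g_n\|\le\sqrt{12\kappa v/s}=\sqrt{12v}\;T/\Lambda .
\]
By \eqref{eq:R}, $\langle\psi,A\varphi\rangle=\langle f,\cL g\rangle+\langle\psi-f,\cR\rangle$. Pass to the limit in \eqref{eq:weak}, using $\|f_0\|^2\le2v$. With $\delta'=\delta+1/\Lambda$ we obtain
\[
\|f_0\|^2\le\sqrt{1+\kappa_V}\,\|\psi-f\|\,\|f_0\|+C\delta'v .
\]
Hence $\|f_0\|^2\le(1+\kappa_V)\|\psi-f\|^2+2C\delta'v$. Insert \eqref{eq:psi} and $\|f_0\|^2\ge\|f\|^2-v/2$. The result is
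\begin{equation}\label{eq:contract}
\|f\|^2\le\Big(1-\frac1{2(2+\kappa_V)}+C\delta'\Big)v .
\end{equation}

\textbf{Step 4: the backward motion.} On $\cG$, the backward motion starts from a point with $\mu$-density $f$. After normalization this density is at most $4e^{2s}$. Proposition~\ref{pro:accept}, applied to each motion, gives
\[
\pr(\cG,\ |\Delta_1|\le\delta,\ |\Delta_2|\le\delta)\ge(1-3\delta)v .
\]
To bound the probability of a return to $S$, change variables by $F'$, which has the law of $F$:
\begin{align*}
\pr(\cG,\ |\Delta_2|\le\delta,\ q^{(2)}\in S)
&=\ex\int f(z)\one_S(F'^{-1}z)\one_{\{|H(F'^{-1}z)-H(z)|\le\delta\}}\,\mu(dz)\\
&\le e^\delta\,\ex\int f(F'z)\one_S(z)\,\mu(dz)\\
&=e^\delta\,\ex\big[\one_S(q_0)f(q^{(1)})\big]\le e^\delta(\|f\|^2+2\delta v).
\end{align*}
In the last step, the event $\cG$ contributes exactly $\|f\|^2$, and $\{q_0\in S\}\setminus\cG$ has probability at most $\delta v$.

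A proposal with $|\Delta_1|,|\Delta_2|\le\delta$ is accepted with probability at least $e^{-2\delta}$. By \eqref{eq:contract},
\[
\cF_j(S)\ge\Big(\frac1{6\kappa_V}-C\delta'\Big)v\ge\frac v{8\kappa_V},
\]
once $\delta$ and $1/\Lambda$ are small in terms of $\kappa_V$.

\subsection*{The scale $J$}
Let $v=\pi(S)\le v_J\le\exp(-8\cdot10^6(\kappa\kappa_Vd)^2)$. The increment $\zeta=\eta_J(\nabla V(p)-\nabla V(p'))$ is symmetric. Since $\ex|\zeta|^2\le2d\eta_J^2$, we have $\pr(|\zeta|>1)\le0.02$. When $|\zeta|\le1$,
\[
U(q+\zeta)-U(q)\le x\cdot\zeta+1/2 .
\]
A probability density whose potential has Hessian at most $I$ is bounded by $1$. This applies to $\gamma$ and to its conditional laws on lines. As $\nabla^2V\succeq I/\kappa_V$, the density of $\zeta$ is at most $(\kappa_V/\eta_J)^d$. For a unit vector $u$, conditioning on lines parallel to $u$ shows that the density of $u\cdot\zeta$ is at most $\kappa_V/\eta_J$. Put $b=1500\kappa_V\sqrt d$, $S_1=S\cap\{|x|<b\}$ and $S_2=S\setminus S_1$.

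Let $q\in S_1$. Then $q$ is within $\kappa b$ of the minimizer of $U$. On the unit ball around $q$, the density of $\pi$ is at least $(7\kappa)^{-d/2}e^{-(\kappa b+1)^2/2}$. Hence
\[
\pr(q+\zeta\in S,\ |\zeta|\le1)\le(\kappa_V/\eta_J)^d(7\kappa)^{d/2}e^{(\kappa b+1)^2/2}v\le e^{2\cdot10^6(\kappa\kappa_Vd)^2}v\le0.08 .
\]
With probability at least $0.48$ we have $|\zeta|\le1$ and $x\cdot\zeta\le0$. Such a proposal is accepted with probability at least $e^{-1/2}$. Thus $\cF_J(S)\ge0.2\,\pi(S_1)$.

Let $q\in S_2$. Then $\pr(|x\cdot\zeta|\le3/2)\le3\kappa_V/(\eta_Jb)=0.02$. So the chain lowers $U$ by at least $1$ with probability at least $0.47$. It raises $U$ by at least $1$ with probability at most $e^{-1}<0.37$. The function
\[
\one_{\{U(q')\le U(q)-1\}}-\one_{\{U(q')\ge U(q)+1\}}
\]
is antisymmetric. By reversibility, its integral against $\pi(dq)\cM_J(q,dq')$ over $S\times S$ vanishes. Integrating it over $S\times\Real^d$ therefore gives $\cF_J(S)\ge0.1\,\pi(S_2)-\pi(S_1)$.

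The two bounds yield $\pi(S_1)\le5\cF_J(S)$ and $\pi(S_2)\le60\cF_J(S)$. So $\cF_J(S)\ge v/65$, which completes the proof of Lemma~\ref{lem:key}.\qed

\section{Absence of a Gap for Fixed Steps}\label{app:nogap}

\begin{proof}[Proof of Proposition~\ref{pro:nogap}]
Choose a smooth even function $b$, supported in $\{2/5\le|p|\le3/5\}$, with $|b''|\le1/2$ and $b'(-1/2)>0$. With $r_n=n!$, put
\[
V(p)=p^2/2+\sum_{n\ge2}r_n^2\,b(p/r_n).
\]
The summands have disjoint supports, so $V$ has the stated derivative bounds. The functions $r_n^{-2}V(r_n\,\cdot)$ converge locally in $C^1$ to $V_\infty(p)=p^2/2+b(p)$.

Run $K$ leapfrog steps for $U+V_\infty$ from $(1/\eta,0)$. As $\eta\to0$, we have $\eta q_k\to1$, the half-step momenta tend to $-(k+1/2)$, and $p_K\to-K$. The energy error therefore tends to
\[
V_\infty(-K)+\sum_{k=0}^{K-1}V_\infty'(-k-\tfrac12)=b'(-\tfrac12)>0 .
\]
Since $V_\infty$ is even, the error of the backward motion from $(q_K,0)$ has the same limit. Fix any $\eta$ so small that both errors are positive.

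Now start the actual chain in $S_n=[r_n/\eta,\,r_n/\eta+1]$, and fix the sampled momenta. Divide positions and momenta by $r_n$. By continuity, each energy error divided by $r_n^2$ converges to the corresponding positive error above, uniformly on $S_n$. By dominated convergence, the acceptance probability tends to zero uniformly on $S_n$. Hence $\cE(\one_{S_n})/\Var_\pi\one_{S_n}\to0$ for both chains.
\end{proof}

\end{document}
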